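\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Instance}{\textup{\textsc{Menu Selection}}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\pes}{pes}
\DeclareMathOperator{\WoP}{WoP}

\title{Waste of Pessimism:\\ A Short Proof via Minimal Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the menu selection problem of Aziz, Mattei, Narang and Roy, dishes with integer serving sizes are ordered for $n$ agents, each of whom needs one serving of a dish they accept. The \emph{waste of pessimism} is the factor by which the smallest sufficient order grows when the agents serve themselves instead of being served by a planner. The main result of Aziz et al.\ is that this factor is at most $\frac{n+4}{4}$ for laminar acceptability sets, at most $2$ for chained sets, and equal to $1$ for identical sets.

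We give a short, self-contained proof. It prunes the planner's order to a minimal set of dishes that offers something to everyone, and then orders enough of each remaining dish. The bound $\frac{n+4}{4}$ follows without laminarity, so it holds for all instances, as Aziz et al.\ conjectured. As a by-product, we determine the exact worst case for every $n\geq 4$.
\end{abstract}

\section{Introduction}

A buffet may need more food than a plated dinner. A host who fills the plates can reserve the vegan dish for the vegan guest, whereas at a buffet someone else may take it first. Aziz, Mattei, Narang and Roy~\cite{AMNR} call an order \emph{optimistically valid} if it suffices for the plated dinner, and \emph{pessimistically valid} if it suffices for the buffet whatever the guests choose. Their \emph{waste of pessimism} compares the smallest orders of the two kinds.

They bound this ratio when the guests' sets of acceptable dishes are laminar, meaning that any two are nested or disjoint~\cite[Theorem~6.1]{AMNR}. They conjecture that the same bound holds in general~\cite[Section~7]{AMNR}. Their proof transforms the instance into an extremal one. We leave the instance alone and transform the order, as in the following example.

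\begin{example}[Motivating Example]
Four agents choose among four dishes, each serving one person. Their acceptable sets are
\[
A_1=\{o_1\},\quad A_2=\{o_2\},\quad A_3=\{o_1,o_2,o_3\},\quad A_4=\{o_1,o_2,o_4\},
\]
which are not laminar. One copy of each dish suffices for a planner. It can fail at a buffet, since agent $3$ may take $o_1$.

Discard dishes for as long as everyone still accepts some remaining dish. This leaves $o_1$ and $o_2$. The reason we cannot discard $o_1$ is agent $1$, who therefore does not compete for $o_2$. Likewise, agent $2$ does not compete for $o_1$. Each remaining dish thus attracts at most three agents, and three copies of each suffice for the buffet.
\end{example}

\subsection*{Our Contributions}

\noindent\textbf{A Simpler Proof.}
We prove all three parts of \cite[Theorem~6.1]{AMNR} directly from the definitions (Theorem~\ref{thm:main}). The idea is the one in the example: if $t$ dishes survive the pruning, then each of them is rejected by at least $t-1$ agents.

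The proof in \cite{AMNR}, the only earlier one we know of, takes four steps for laminar instances. It characterizes pessimistic validity through auxiliary maximum matchings, refines that characterization on the laminar containment tree, reduces to instances whose tree is a star, and optimizes over serving sizes in two cases. Chained instances are then treated separately. Our proof needs no characterization, tree, reduction or case distinction, and chained instances are simply the case $t=1$. We keep two pieces of arithmetic from \cite{AMNR}: rounding $n-t+1$ up to a multiple of a serving size, and the estimate $t(n-t)\leq n^2/4$.

\medskip
\noindent\textbf{General Instances.}
Pruning makes no use of laminarity. The same proof therefore gives the bound $\frac{n+4}{4}$ for every instance, which settles the conjecture.

\medskip
\noindent\textbf{Exact Bounds.}
For completeness, we verify tightness using the examples of \cite{AMNR} (Proposition~\ref{prop:tight}). We also obtain the exact worst cases listed in Table~\ref{tab:summary} (Proposition~\ref{prop:exact}). This refinement is not needed for the main theorem, and its proof is in Appendix~\ref{app:exact}. Appendix~\ref{app:related} discusses related work.

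\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Acceptability sets & Aziz et al.~\cite{AMNR} & Theorem~\ref{thm:main} & Exact worst case ($n\geq4$)\\
\midrule
General & $\leq\frac{n+4}{4}$ conjectured & $\leq\frac{n+4}{4}$ & $1+\frac2n\lfloor n^2/8\rfloor$\\
Laminar & $\leq\frac{n+4}{4}$ & $\leq\frac{n+4}{4}$ & $1+\frac2n\lfloor n^2/8\rfloor$\\
Chained & $\leq2$ & $<2$ & $2-\frac2n$\\
Identical & $=1$ & $=1$ & $1$\\
\bottomrule
\end{tabular}
\caption{The waste of pessimism with $n$ agents.}
\label{tab:summary}
\end{table}

\section{Model}

We use the model of \cite{AMNR}. A \Instance{} instance $I=\langle N,O,(A_i)_{i\in N},(s_o)_{o\in O}\rangle$ has a set $N$ of $n\geq1$ agents and a finite set $O$ of options. One copy of option $o$ provides $s_o$ servings, where $s_o$ is a positive integer. Agent $i$ \emph{accepts} the options in a nonempty set $A_i\subseteq O$ and needs one serving. A \emph{menu} $M$ orders an integer number $q_o(M)\geq0$ of copies of each option $o$. Its size is its total number of servings, $\size(M)=\sum_{o\in O}q_o(M)s_o$.

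The acceptability sets $A_i$ are \emph{laminar} if any two are nested or disjoint, \emph{chained} if any two are nested, and \emph{identical} if all are equal.

\subsection*{Consumption Models}

\begin{definition}[Consumption Graph]
The bipartite graph $G_M$ of a menu $M$ has the agents on one side and, for each option $o$, its $q_o(M)s_o$ servings on the other. Each agent is adjacent to all servings of the options they accept.
\end{definition}

A planner may choose any matching of $G_M$. Agents who serve themselves may end up with any \emph{maximal} matching, that is, one in which no unmatched agent is adjacent to an unmatched serving.

\begin{definition}[Valid Menus]
A menu $M$ is \emph{optimistically valid} if some matching of $G_M$ matches all agents. It is \emph{pessimistically valid} if every maximal matching of $G_M$ does. We write $\opt(I)$ and $\pes(I)$ for the respective minimum sizes of such menus.
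\end{definition}

A pessimistically valid menu is optimistically valid, and matching all agents takes $n$ servings. Hence $n\leq\opt(I)\leq\pes(I)$.

\section{Waste of Pessimism}\label{sec:wop}

\begin{definition}[Waste of Pessimism]
For an instance $I$, let $\WoP(I)=\pes(I)/\opt(I)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $I$ be a \Instance{} instance with $n$ agents. Then
\begin{enumerate}
\item $\WoP(I)\leq\frac{n+4}{4}$, whether or not the acceptability sets are laminar;
\item $\WoP(I)<2$ if they are chained; and
\item $\WoP(I)=1$ if they are identical.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be an optimistically valid menu of size $\opt(I)$.

\smallskip
\noindent\textbf{Pruning.}
The set of options ordered in $M$ meets every $A_i$. Let $C$ be an inclusion-minimal subset of it that still meets every $A_i$, and let $t=|C|$. By minimality, each $o\in C$ has a \emph{private agent}, namely an agent $i$ with $A_i\cap C=\{o\}$. The private agents of the other $t-1$ options are distinct and reject $o$. So each $o\in C$ is accepted by at most $n-t+1$ agents.

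\smallskip
\noindent\textbf{Reordering.}
Let $M'$ consist, for each $o\in C$, of the fewest copies of $o$ that provide at least $n-t+1$ servings. These copies provide at most $n-t+s_o$ servings. Suppose a matching of $G_{M'}$ misses an agent $i$, and take $o\in A_i\cap C$. At most $n-t$ other agents accept $o$, so a serving of $o$ is free and the matching is not maximal. Thus $M'$ is pessimistically valid. Since $M$ contains a copy of every $o\in C$,
\begin{equation}\label{eq:key}
\pes(I)\;\leq\;\size(M')\;\leq\;t(n-t)+\sum_{o\in C}s_o\;\leq\;t(n-t)+\opt(I).
\end{equation}

\noindent\textbf{The Three Bounds.}
Dividing by $\opt(I)\geq n$ gives $\WoP(I)\leq1+t(n-t)/n$. Part~1 follows from $t(n-t)\leq n^2/4$.

Private agents of different options have incomparable acceptability sets. For chained sets this forces $t=1$, so $\WoP(I)\leq1+(n-1)/n<2$.

For identical sets, $M$ has at least $n$ servings that everyone accepts. A matching that misses an agent leaves one of them free, so $M$ itself is pessimistically valid and $\WoP(I)=1$.
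\end{proof}

\subsection*{Tightness}

The following examples come from \cite[Appendix~E]{AMNR}. We state the first with general serving sizes.

\begin{proposition}\label{prop:tight}
\leavevmode
\begin{enumerate}
\item Let $n=t+r$ with $t,r\geq1$, and let $s_1,\dots,s_t$ be positive divisors of $r$ with sum $n$. Some laminar instance with $n$ agents and these serving sizes has $\WoP(I)\geq1+tr/n$.
\item For every $n\geq2$, some chained instance with $n$ agents has $\WoP(I)\geq2-2/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Laminar.} Take options $o_1,\dots,o_t$ with serving sizes $s_1,\dots,s_t$. Agent $j\leq t$ accepts only $o_j$, and the other $r$ agents accept everything. One copy of each option is optimistically valid: give agent $j$ a serving of $o_j$, and give the remaining $r$ servings to the other agents. So $\opt(I)=n$.

If a menu has at most $r$ servings of $o_j$, match all of them to unrestricted agents and extend to a maximal matching. This matching misses agent $j$. In a pessimistically valid menu, the number of servings of $o_j$ is therefore a multiple of $s_j$ greater than $r$. As $s_j$ divides $r$, it is at least $r+s_j$. Summing over $j$ gives $\pes(I)\geq tr+n$.

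\smallskip
\noindent\textbf{Chained.} Take options $o_1,o_2$ with serving sizes $n-1$ and $1$. Agent $n$ accepts both, and the others accept only $o_1$. One copy of each option gives $\opt(I)=n$. Every valid menu contains $o_1$. If it contains only one copy and agent $n$ takes a serving of it, then $n-2$ servings remain for $n-1$ agents. Hence $\pes(I)\geq2(n-1)$.
\end{proof}

When $4$ divides $n$, the choice $t=r=n/2$ and $s_1=\dots=s_t=2$ attains $\frac{n+4}{4}$. The chained examples show that $2$ cannot be replaced by a smaller constant. A closer look at \eqref{eq:key} gives the exact values.

\begin{proposition}\label{prop:exact}
For $n\geq4$, the maximum of $\WoP(I)$ over all instances with $n$ agents is $1+\frac2n\lfloor n^2/8\rfloor$, and a laminar instance attains it. For $n\geq2$, the maximum over chained instances with $n$ agents is $2-\frac2n$.
\end{proposition}

\section{Conclusions and Discussion}

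The bound $\frac{n+4}{4}$ rests on one fact: in a minimal cover of $n$ agents by $t$ options, no option is accepted by more than $n-t+1$ agents. In \cite{AMNR}, the corresponding count comes from the $t$ leaves of a laminar tree. Minimal covers exist in every instance, which is why the proof becomes both shorter and more general.

The construction does not need $M$ to be of minimum size. It turns any optimistically valid menu into a pessimistically valid one that is larger by at most $n^2/4$ servings, and $C$ can be found by trying to discard each option once. It would be interesting to know how much the bound improves when agents have preferences and always take a favorite among the available options, a variant suggested in \cite{AMNR}.

\appendix

\section{Related Work}\label{app:related}

The closest work is that of Aziz et al.~\cite{AMNR}. The model, the three bounds for structured instances, the extremal examples and the conjecture are theirs. An expression of the form $t(n-t)+\sum s_o$ already appears in their Appendix~E, where $t$ counts leaves and the sum takes the smallest serving size in each leaf. What we add is the choice of the options as a minimal cover inside an optimistic menu. This choice bounds both the demand for each option and the sum of the serving sizes. None of our proofs invokes a result from the literature.

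\paragraph{Relations to Matchings and Covers.}
The pigeonhole argument for the validity of $M'$ is standard. Lesk, Plummer and Pulleyblank~\cite{LPP} characterize the bipartite graphs in which all maximal matchings have the same size. The easy direction of their result says that a vertex is matched by every maximal matching if some nonempty set $X$ of its neighbors has at most $|X|$ neighbors in total. We apply this reasoning with $X$ the servings of one option. Maaz~\cite[Theorem~3]{Maaz} proves an analogous statement for stable matchings with compatibility classes that each contain a private agent: all agents are matched under all preferences exactly when each class has at least as many positions as agents. That every member of a minimal cover has a private element is folklore. Hearne and Wagner~\cite{HW} enumerate minimal covers by the number of such elements.

\section{Omitted Material from Section~\ref{sec:wop}}\label{app:exact}

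\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $g=2\lfloor n^2/8\rfloor$, the largest even integer not exceeding $n^2/4$.

\smallskip
\noindent\textbf{Upper Bound.}
Let $n\geq4$. Take $C$, $t$ and $M'$ as in the proof of Theorem~\ref{thm:main}, and put $r=n-t$. If $\pes(I)-\opt(I)\leq g$, then $\WoP(I)\leq1+g/n$, as required. Otherwise \eqref{eq:key} gives
\[
g<\pes(I)-\opt(I)\leq tr\leq n^2/4<g+2,
\]
so $\pes(I)-\opt(I)=tr=g+1$. Then $t$ and $r$ are odd, $n$ is even, and equality holds throughout \eqref{eq:key}. In particular, $M'$ has exactly $r+s_o$ servings of each $o\in C$, so $s_o$ divides $r$ and is odd. It follows that $\opt(I)=\sum_{o\in C}s_o$ is odd, and hence $\opt(I)\geq n+1$. Also $g\geq n$, because $n$ is even and $n\leq n^2/4$. Therefore
\[
\WoP(I)\leq1+\frac{g+1}{n+1}\leq1+\frac gn .
\]

\noindent\textbf{Lower Bound.}
For $n=4k$, $4k+1$, $4k+2$, $4k+3$ with $k\geq1$, take respectively
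\[
(t,r)=(2k,2k),\quad(2k+1,2k),\quad(2k+2,2k),\quad(2k+1,2k+2).
\]
In each case $t+r=n$, $tr=g$, $t\geq2$, and $r$ is even. Let $s_1=r$, $s_2=2$, and $s_j=1$ for $3\leq j\leq t$. These numbers divide $r$ and sum to $n$, so Proposition~\ref{prop:tight} gives a laminar instance with $\WoP(I)\geq1+g/n$.

\smallskip
\noindent\textbf{Chained.}
Let $n\geq2$. Here $C=\{o\}$ for a single option $o$. If $s_o\geq n$, then $M'$ is one copy of $o$, so $\pes(I)\leq s_o\leq\opt(I)$ and $\WoP(I)=1$. Otherwise \eqref{eq:key} gives $\pes(I)\leq n-1+s_o\leq2n-2$. In both cases $\WoP(I)\leq2-2/n$, which matches Proposition~\ref{prop:tight}.
\end{proof}

\end{document}
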